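# Markov Congestion Games without Weak Coupling: Square-Root and Cube-Root Thresholds for Approximate Nash Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Efficient learning guarantees for independent-resource Markov congestion games (IMCGs) assume that one player barely changes the transition law of a resource. We ask what accuracy is attainable without this assumption. For every $n$-player IMCG with $m$ resources and a fixed discount factor, we construct a stationary profile whose Nash equilibrium (NE) gap, averaged over the players, is $O(\sqrt{m\log n/n})$ from every state. The construction never reads the transition kernel. It locally minimizes the Rosenthal potential minus a multiple of the entropy of the load vector. We then determine the computational threshold for the worst player's gap when $m$ is fixed and the action set is common. If every player type has at least $N$ members, accuracy $C\min\{N^{-1/2},n^{-1/3}\}$ is attainable in polynomial time, while accuracy $c\min\{N^{-1/2},n^{-1/3}\}$ is PPAD-hard already with two machines. Finally, we show that fully online KL-projected natural policy gradient (NPG), with exploration of order $n^{-1/3}$, reaches the cube-root threshold from realized costs alone.

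## 1 Introduction

In a Markov congestion game, the load on a resource determines both its present cost and its future condition. Every stage is a potential game, but the dynamic game generally is not. The standard remedy is *weak coupling*: one extra user changes the transition law of a resource by at most $\delta\ll1$ in total variation. Under this condition, Etesami [1] gives a decentralized online algorithm for IMCGs and applies it to job scheduling. The resulting NE regret bound has a floor of order at least $(n\delta)^{2/3}$.

Weak coupling does not follow from having many players. A machine that records its backlog and serves jobs at a deterministic rate has $\delta=1$ for every $n$, and the existing bounds are then vacuous. This leads to our question:

> *How accurately can an NE of a large Markov congestion game be computed or learned when the transitions depend arbitrarily on the loads?*

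The players can create weak coupling themselves, because their randomization conceals individual actions. Randomization is costly, however, and we show that this trade-off fixes the best polynomial-time accuracy up to constants. It is $n^{-1/2}$ for identical players and $n^{-1/3}$ for heterogeneous ones.

### 1.1 Related Literature

**Markov congestion games.** Cui et al. [2] introduced IMCGs and gave a centralized learning algorithm that relies on an equilibrium solver. Guo et al. [3] obtained an approximate potential when the kernel is Lipschitz in the normalized loads. The algorithm of [1] was improved in [4] for Markov $\alpha$-potential games, with residual terms that still depend on $\alpha$ and on transition sensitivity. D'Andrea and Light [5] obtain $O(1/n)$-approximate Markov coarse correlated equilibria when each player's influence on transitions is $O(1/n)$. Our bounds assume neither small influence nor an approximate Markov potential.

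**Noise in large games.** Forcing players to randomize is a known way to smooth a static anonymous game [6, 7, 8]. Cheng, Diakonikolas, and Stewart [7] obtain accuracy $\widetilde O(n^{-1/3})$ this way, and Theorem 2 adapts that idea. In static games this exponent is no barrier: the same paper attains $n^{-c}$ in polynomial time for every fixed $c<1$.

In repeated games, exogenous noise makes most players nearly myopic [9, 10]. Closest to our upper bounds, Sugaya and Wolitzky [11, 12] control incentives through mutual information and the variance of continuation values. Lemma 1 and Lemma 2(i) adapt their arguments to Markov games. Our model has no exogenous action noise, and the square-root rate comes from choosing the noise through the entropy of the loads.

**Hardness of stationary equilibria.** Approximate stationary equilibria of general discounted games are PPAD-hard [13, 14], even with a single controller [15]. Like [15], we reduce from Pure-Circuit [16] using one state per node. The additional difficulty is that a crowd of identical players must operate each gate, correctly under every approximate equilibrium and despite the noise of all other players.

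### 1.2 Contributions

1. **Equilibria for arbitrary dynamics.** An entropy bonus on the load vector yields a profile that is an approximate equilibrium for all transition kernels at once (Theorem 1). Uniform exploration gives a cube-root bound for every player when the action set is common (Theorem 2).
2. **Online learning.** The algorithm of [1], with different parameters, has an NE regret floor of order $n^{-1/3}$ for every value of $\delta$ when the action set is common (Theorem 3).
3. **Matching hardness.** Both exponents, and the crossover at type size $n^{2/3}$, are optimal unless PPAD has polynomial-time algorithms (Theorem 4).

For fixed $m$ and discount factor, the results are as follows.

| Players | Criterion | Polynomial time | PPAD-hard |
|---|---|---|---|
| Arbitrary | average gap | $O(\sqrt{\log n/n})$ | $c\,n^{-1/2}$ |
| Identical | largest gap | $O(n^{-1/2})$ | $c\,n^{-1/2}$ |
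| Common action set | largest gap | $O(n^{-1/3})$ | $c\,n^{-1/3}$ |
| Common action set, types of size $\ge N$ | largest gap | $O(\min\{N^{-1/2},n^{-1/3}\})$ | $c\min\{N^{-1/2},n^{-1/3}\}$ |

### 1.3 Organization

Section 2 gives the model, and Section 3 bounds the NE gap by one-stage quantities. Sections 4, 5, and 6 treat computation, learning, and hardness. Section 7 concludes, and the appendices contain the remaining proofs.

### 1.4 Notation

Logarithms are natural, and $\mathrm{Ent}$ denotes Shannon entropy. For distributions $\nu,\nu'$, let
$$h(\nu,\nu'):=\sum_y\Big(\sqrt{\nu(y)}-\sqrt{\nu'(y)}\Big)^2 .$$
We use the standard facts that $h\le D_{\rm KL}\le\chi^2$, that these divergences obey data processing, that $h$ is jointly convex, and that $\sqrt h$ is a metric.

## 2 General Model and Problem Formulation

There are $n$ players and $m$ resources. Resource $e$ has a finite state space $\mathcal S_e$, and $\mathcal S=\prod_e\mathcal S_e$. Player $i$ chooses a set of resources $a_i\in\mathcal A_i$, viewed as a vector in $\{0,1\}^m$. The load vector is $Y(a)=\sum_i a_i$. Transitions and costs are
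$$P(s'\mid s,a)=\prod_eP_e(s'_e\mid s_e,Y_e(a)),\qquad c_i(s,a)=\sum_{e\in a_i}\big[c_e(s_e,Y_e(a))+w_{i,e}\big]\in[0,1].$$
The kernels $P_e$ are arbitrary. Each $c_e$ is nonnegative and nondecreasing in the load, and $w_{i,e}\ge0$ is a fixed access cost.

The case $w=0$ is the IMCG of [1, Section 7]. Access costs can be represented in that model by private one-state resources, which we do not count in $m$. The input lists the action sets and the local cost and transition tables.

Two players have the same *type* if their action sets and access costs agree. Let $N\ge1$ be a lower bound on the size of every type. With discount factor $\gamma\in(0,1)$, put
$$H:=\frac1{1-\gamma},\qquad A:=\max_i|\mathcal A_i|,\qquad \Lambda:=m\log(n+1).$$
Every stage game has the exact potential [17]
$$\Phi(s,a)=\sum_e\sum_{k=1}^{Y_e(a)}c_e(s_e,k)+\sum_i\sum_{e\in a_i}w_{i,e},$$
and monotonicity gives $0\le\Phi\le\sum_ic_i\le n$.

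For a stationary profile $\pi$, let $V_i^\pi(s)\in[0,H]$ be player $i$'s expected discounted cost, and let $V_i^*(s)$ be its best-response value against $\pi_{-i}$. Let $\bar P^\pi$ be the induced state kernel, and let $d_s^\pi$ be row $s$ of $(1-\gamma)(I-\gamma\bar P^\pi)^{-1}$.

**Definition 1.** Write $\mathrm{Gap}_i(\pi,s):=V_i^\pi(s)-V_i^*(s)$, and set
$$\mathrm{Gap}(\pi):=\max_{s,i}\mathrm{Gap}_i(\pi,s),\qquad \mathrm{AvgGap}(\pi):=\max_s\frac1n\sum_i\mathrm{Gap}_i(\pi,s).$$

Both quantities are at most $H$, and they dominate the corresponding gaps for every initial distribution. We call a construction *kernel-blind* if it does not use $P$. The obvious kernel-blind choice, an exact equilibrium of each stage game, fails for every $n$.

**Example 1.** Each player selects one of two machines. Machine 0 always costs $1/2$. Machine 1 costs $1/2+u$, for a small $u>0$, until it first receives a job, and is free thereafter. Stage equilibrium play never uses machine 1, so every player has gap $\gamma H/2-u$.

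## 3 Preliminaries

Fix a state and a mixed action profile $p=(p_i)$ with full support. Let $\bar c_i(b)$ be player $i$'s expected stage cost from action $b$. Let $\nu$ be the law of $Y$, and let $\nu_{i,b}$ be its law when $i$ plays $b$. Define
$$h_i(b):=h(\nu_{i,b},\nu),\qquad K_i(b):=D_{\rm KL}(\nu_{i,b}\|\nu),\qquad I_i:=\langle p_i,K_i\rangle .$$
Thus $I_i$ is the mutual information between player $i$'s action and the loads. As in [1], the truncated simplex $\Delta_{i,\zeta}$ consists of the mixed actions whose coordinates are all at least $\zeta/|\mathcal A_i|$.

The first lemma replaces the worst-case sensitivity $\delta$ by the visibility of an action under the profile being played. Both lemmas of this section are proved in Appendix A.

**Lemma 1.** *Let $\pi$ have full support and let $\kappa>H$. At each state $x$, with $p=\pi(\cdot\mid x)$, put*
$$\rho_i(x):=\langle p_i,\bar c_i\rangle-\min_b\big[\bar c_i(b)-\kappa h_i(b)\big].$$
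*Then, for every $i$ and $s$,*
$$\mathrm{Gap}_i(\pi,s)\le H\sum_xd_s^\pi(x)\rho_i(x)+\frac{2H^2}{\kappa-H}.$$

The occupancy measure here belongs to $\pi$ and not to a deviation. It is therefore the same for all players, which lets us average over $i$.

**Lemma 2.** *The following bounds hold.*

*(i) $\sum_iI_i\le\mathrm{Ent}(Y)\le\Lambda$.*

*(ii) If $k$ players, including $i$, have the same action set and mixed action, then $K_i(b)\le1/(kp_i(b))$ and $I_i\le\min\{A,\Lambda\}/k$.*

*(iii) If the action set is common and $p_j\in\Delta_{j,\zeta}$ for all $j$, then $h_i(b)\le4A/(n\zeta)$.*

## 4 Kernel-Blind Approximate Equilibria

### 4.1 An Entropy Bonus on the Loads

Lemma 2(i) controls the visibility of the actions that players typically use. A deviator, however, may choose a rare and highly visible action, as in Example 1. We arrange that every such action carries an immediate cost premium proportional to $K_i(b)$. This can be done for all players at once, because the vectors $K_i$ are the partial gradients of a single function.

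At a fixed state, define
$$F(p):=\mathbb E_p\Phi-\kappa\,\mathrm{Ent}(Y),\qquad G_i(b):=\bar c_i(b)-\kappa K_i(b).$$

**Lemma 3.** *At a profile with full support, the derivative of $F$ as player $i$ shifts probability from $a$ to $b$ is $G_i(b)-G_i(a)$.*

*Proof.* The derivative of $\mathbb E_p\Phi$ is $\bar c_i(b)-\bar c_i(a)$. Since $\nu=\sum_{b'}p_i(b')\nu_{i,b'}$, the derivative of the entropy is
$$-\sum_y(\nu_{i,b}(y)-\nu_{i,a}(y))\log\nu(y)=K_i(b)-K_i(a)+\mathrm{Ent}(\nu_{i,b})-\mathrm{Ent}(\nu_{i,a}).$$
The last two terms cancel, because both distributions are translates of the law of the other players' load. ∎

Local search on $F$ gives the next lemma, proved in Appendix B.

**Lemma 4.** *Given a state, $\kappa\ge0$, and $\zeta,\xi\in(0,\frac12]$, one can compute $p\in\prod_i\Delta_{i,\zeta}$ such that players of the same type use the same mixed action and*
$$G_i(a)\le\min_bG_i(b)+\xi\quad\text{whenever } p_i(a)>\zeta/|\mathcal A_i|.\tag{1}$$
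*The time is polynomial in the input size, $\kappa$, $1/\zeta$, $1/\xi$, and $(n+1)^m$. The last quantity is not needed when $\kappa=0$.*

**Theorem 1.** *Every IMCG admits kernel-blind stationary profiles $\pi$ and $\pi'$ with*
$$\mathrm{AvgGap}(\pi)\le4H\sqrt{\frac{H\,m\log(n+1)}n},\qquad \mathrm{Gap}(\pi')\le4H\sqrt{\frac{H\min\{A,\Lambda\}}N}.$$
*For fixed $m$, both are computable in polynomial time.*

*Proof.* Let $\iota=\Lambda/n$ for the first claim and $\iota=\min\{A,\Lambda\}/N$ for the second. Put $u=\sqrt{H\iota}$. If $u>1/4$, any profile suffices. Otherwise, apply Lemma 4 at every state with
$$\kappa=H+\frac Hu,\qquad \xi=\frac u4,\qquad \zeta=\frac{\xi^2}{(1+\kappa)^2A}.$$
Since $\iota\ge(\log2)/n$ and $H\le1/\iota$, the quantities $\kappa,1/\xi,1/\zeta$ are polynomial in $n$ and $A$.

From $\nu\ge p_i(b)\nu_{i,b}$ we get $0\le K_i(b)\le\log(A/\zeta)$. The actions not covered by (1) have total probability at most $\zeta$. Using $\log t\le\sqrt t$,
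$$\langle p_i,G_i\rangle-\min_bG_i(b)\le\xi+\zeta\big(1+\kappa\log(A/\zeta)\big)\le\xi+(1+\kappa)\sqrt{A\zeta}=\frac u2 .$$
Because $h_i\le K_i$, it follows that
$$\rho_i\le\langle p_i,\bar c_i\rangle-\min_bG_i(b)\le\kappa I_i+\frac u2 .$$
By Lemma 2, at every state the average of the $I_i$ is at most $\iota$ in the first case, and each $I_i$ is at most $\iota$ in the second. Lemma 1 bounds the respective gap by
$$H\Big(\kappa\iota+\frac u2\Big)+2Hu=H\Big(u^2+\frac72u\Big)<4Hu .$$
The slack allows the parameters to be rounded to rationals. ∎

The first bound needs no symmetry and does not depend on the number of actions, which may be exponential in $m$.

### 4.2 Uniform Exploration

When some type is small, its members must be concealed by the randomization of other types. Define the truncated stage residual of a profile by
$$R_i(s):=\max_{q\in\Delta_{i,\zeta}}\langle\pi_i(\cdot\mid s)-q,\bar c_i\rangle,\qquad R(\pi):=\max_{i,s}R_i(s).$$

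**Lemma 5.** *Suppose $\pi_i(\cdot\mid s)\in\Delta_{i,\zeta}$ for all $i,s$, where $\zeta=(2HB/n)^{1/3}\le\frac12$.*

*(i) If the action set is common and $B=4A$, then $\mathrm{Gap}(\pi)\le H(R(\pi)+4\zeta)$.*

*(ii) For arbitrary action sets and $B=A\Lambda$, we have $\mathrm{AvgGap}(\pi)\le H(R(\pi)+4\zeta)$.*

*Proof.* Mixing a best stage action with the uniform distribution shows that $\langle p_i,\bar c_i\rangle-\min_b\bar c_i(b)\le R(\pi)+\zeta$. Take $\kappa=H+H/\zeta\le2H/\zeta$. Then
$$\rho_i\le R(\pi)+\zeta+\frac{2H}\zeta\max_bh_i(b).$$
In case (i), $\max_bh_i(b)\le B/(n\zeta)$ by Lemma 2(iii). In case (ii), $h_i(b)\le K_i(b)\le AI_i/\zeta$, so the same bound holds on average over $i$ by Lemma 2(i). Since $2HB/(n\zeta^2)=\zeta$ and $2H^2/(\kappa-H)=2H\zeta$, Lemma 1 gives both claims. ∎

**Theorem 2.** *Every IMCG with a common action set admits a kernel-blind stationary profile with*
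$$\mathrm{Gap}(\pi)\le9H\,(HA/n)^{1/3}.$$
*Its mixed actions at any given state are computable in polynomial time, even when $m$ is part of the input.*

*Proof.* Let $\zeta=2(HA/n)^{1/3}$. The claim is trivial if $\zeta>1/2$. Otherwise, Lemma 4 with $\kappa=0$ and $\xi=\zeta/4$ gives $R(\pi)\le\zeta/4$. Lemma 5(i) then gives the bound with $8.5$ in place of $9$, which leaves room for rounding. ∎

**Remark 1.** These proofs use only that $P(\cdot\mid s,a)$ depends on $a$ through $Y(a)$. The resources need not evolve independently.

## 5 Fully Online Decentralized Learning

Each player now observes only the state, its own action, and its realized cost, along one trajectory. We use Algorithm 5 of [1] with different parameters and clipping level.

**Algorithm 1 (player $i$).** At each state, start with the uniform mixed action $p_i^0$ and with $r_i^{-1}=0$. At visit $k=0,1,\dots$ to that state, draw $a_i\sim p_i^k$, observe the cost $c_i$, and set
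$$r_i^k(b)=\mathrm{clip}_{[-1,1]}\left((1-\omega)r_i^{k-1}(b)+\omega c_i\Big(\frac{\mathbf 1\{a_i=b\}}{p_i^k(b)}-1\Big)\right),$$
$$p_i^{k+1}=\arg\min_{q\in\Delta_{i,\zeta}}\big\{\eta\langle q,r_i^k\rangle+D_{\rm KL}(q\|p_i^k)\big\}.$$
All other states are left unchanged. For a horizon $T$, take $\omega=T^{-1/2}$ and $\eta=\omega/(2n\sqrt A)$.

**Assumption 1.** There is $\tau<\infty$ such that, for every state $s$ and time $t$, the conditional expectation of $1+\min\{j\ge0:S^{t+j}=s\}$, given the history up to $S^t$, is at most $\tau$.

Such a $\tau$ exists, for example, when every stationary profile induces an irreducible chain, as assumed in [1].

The updates at one state involve only the stage game at that state. Appendix C uses the tracking and potential argument of [1] to prove the following estimate.

**Lemma 6.** *At any fixed state, the residuals $R_i^k$ of the successive local profiles $p^k$ satisfy*
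$$\mathbb E\sum_{k<T}\sum_i(R_i^k)^2\le280\,n^2A^3\sqrt T/\zeta^2 .$$

**Theorem 3.** *Let Assumption 1 hold, let the action set be common, and suppose $\zeta=2(HA/n)^{1/3}\le\frac12$. The profiles $\pi^t$ played by Algorithm 1 satisfy*
$$\mathbb E\,\frac1T\sum_{t<T}\mathrm{Gap}(\pi^t)\le4H\zeta+\frac{17HnA^{3/2}\sqrt{\tau|\mathcal S|}}{\zeta\,T^{1/4}} .$$
*For arbitrary action sets, the same inequality holds for $\mathrm{AvgGap}$ when $\zeta=(2HA\Lambda/n)^{1/3}\le\frac12$.*

*Proof.* A local profile $p^k$ is stored at its state from its creation until the next visit. Conditional on the history at its creation, this lasts at most $\tau$ steps in expectation. Only indices $k<T$ are in use before time $T$. Summing Lemma 6 over states gives
$$\mathbb E\sum_{t<T}R(\pi^t)^2\le280\,\tau|\mathcal S|n^2A^3\sqrt T/\zeta^2 .$$
Apply Cauchy–Schwarz and Lemma 5. ∎

In [1], truncation serves to control the variance of the estimator. Theorem 3 shows that it can also replace the assumption of weak coupling.

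## 6 Matching Hardness for Job Scheduling on Two Machines

### 6.1 The Construction

A Pure-Circuit instance consists of nodes and gates, with every node the output of exactly one gate. A solution assigns a value in $\{0,1,\bot\}$ to each node, subject to the following rules.

- A NOR gate has two inputs and one output. The output is 1 if both inputs are 0, and is 0 if some input is 1.
- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

Finding a solution is PPAD-complete [16, Theorem 2.1].

Let $\mathrm{In}(v)$ be the inputs of the gate with output $v$. Give each NOR output the sign $\sigma_v=-1$ and threshold $\theta_v=0.3$. Give the two outputs of each PURIFY gate the sign $+1$ and the thresholds $0.3$ and $0.7$.

Each player selects machine 0 or machine 1. There are $M$ *active* players with no access costs. The other $n-M$ players are *bystanders*, who pay an access cost of $1/2$ on machine 1. Fix a rational $\gamma\in(0,1)$ and set
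$$\lambda=\frac1{100},\quad \beta=\frac{\gamma^2}{5000},\quad W=\Big\lceil\frac{2000\sqrt M}\gamma\Big\rceil,\quad \epsilon_0=\frac\beta{8W},\quad k_0=\Big\lfloor\frac M2\Big\rfloor .$$
We take $M$ large enough, depending only on $\gamma$, that
$$W\le M/8,\qquad 1/W+\epsilon_0\le\gamma\lambda,\qquad \epsilon_0\le2\gamma\lambda^2.\tag{2}$$
Let $\psi(k)=\min\{1,\max\{0,(k-k_0)/W\}\}$. Put $g_v=\psi$ if $\sigma_v=1$, and $g_v=1-\psi$ otherwise.

**Transitions.** Machine 0 has a single state. Machine 1 has one state for each node, an absorbing state $o$, and a state $z$ that always moves to $o$. From node $v$ with load $k$, it moves

- to $z$ with probability $g_v(k)/2$,
- to a uniformly chosen element of $\mathrm{In}(v)$ with probability $\lambda\psi(k)$,
- to $o$ otherwise.

**Costs.** Machine 0 always costs $1/4$. In state $s$ with load $k+1$, machine 1 costs $(1-\varphi_s(k))/4$, where $\varphi_o=0$, $\varphi_z=1$, and
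$$\varphi_v(k)=\frac1W\cdot\begin{cases}1,&k<k_0,\\ -\gamma(\sigma_v+\lambda\gamma\theta_v)/2,&k_0\le k<k_0+W,\\ -1,&k\ge k_0+W.\end{cases}$$
These costs lie in $[0,\frac12]$ and are nondecreasing in the load, so the game belongs to the model of Section 2.

Congestion pushes the load toward the window $[k_0,k_0+W]$. Inside the window, the immediate cost cancels the incentive to reach $z$. The values of the input nodes then determine which end of the window the load approaches.

### 6.2 Analysis of the Gates

Call player $i$ *good at $s$* if $\mathrm{Gap}_i(\pi,s)\le\epsilon_0/4$. Let $Y_v$ be the random load of machine 1 at node $v$, and put $y_v:=\mathbb E\,g_v(Y_v)$.

**Lemma 7.** *Suppose that $(n-M)\epsilon_0\le M/8$ and that, at every state, all bystanders and at least $19M/20$ active players are good. Assign to $v$ the value $0$ if $y_v\le0.1$, the value $1$ if $y_v\ge0.9$, and $\bot$ otherwise. This assignment solves the Pure-Circuit instance.*

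*Proof.* We work with the rescaled savings $U_i:=H-4V_i^\pi$. A player who is good at $s$ can increase $U_i(s)$ by at most $\epsilon_0$.

*Step 1: The bystanders supply little noise.* A bystander always pays at least $1/4$ more on machine 1 than on machine 0. Its optimal savings are therefore 0, while $U_i(s)\le-\pi_i(1\mid s)$. Hence $\pi_i(1\mid s)\le\epsilon_0$, and the bystanders' expected load on machine 1 is at most $M/8$. It follows that $\mathrm{Var}(Y_v)\le M/4+M/8\le M/2$. By Chebyshev's inequality,
$$\mathbb P\big(|Y_v-\mathbb EY_v|\ge W/20\big)\le200M/W^2\le\beta/4.\tag{3}$$

*Step 2: The savings record the node values.* Let $i$ be active and good at $z$. Then $U_i(o)=0$ and $U_i(z)=\pi_i(1\mid z)\in[1-\epsilon_0,1]$. Write $\bar U_i(v)$ and $\bar y_v$ for the averages of $U_i$ and $y$ over $\mathrm{In}(v)$. The Bellman equation gives
$$\Big|U_i(v)-\frac\gamma2y_vU_i(z)-\gamma\lambda\,\mathbb E\psi(Y_v)\,\bar U_i(v)\Big|\le\frac1W .$$
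Maximizing over nodes shows that $\max_v|U_i(v)|\le(\frac12+\frac1W)/(1-\lambda)\le1$. Therefore, by (2),
$$\Big|U_i(v)-\frac\gamma2y_v\Big|\le\frac1W+\epsilon_0+\gamma\lambda\le2\gamma\lambda.\tag{4}$$

*Step 3: Incentives.* Suppose $k$ other players choose machine 1 at node $v$. Player $i$'s gain from choosing machine 1 instead of machine 0, and following $\pi$ afterwards, is
$$\Gamma_i(k)=\varphi_v(k)+\gamma\big(\psi(k+1)-\psi(k)\big)\Big(\frac{\sigma_v}2U_i(z)+\lambda\bar U_i(v)\Big).$$
This equals $1/W$ for $k<k_0$ and $-1/W$ for $k\ge k_0+W$. In between, (2) and (4) give
$$\Gamma_i(k)=\frac{\gamma\lambda}W\Big(\frac\gamma2(\bar y_v-\theta_v)+E_i\Big),\qquad |E_i|\le2\gamma\lambda+\frac{\epsilon_0}{2\lambda}\le3\gamma\lambda.\tag{5}$$
In particular, $|\Gamma_i|\le1/W$ everywhere. If $|\bar y_v-\theta_v|\ge0.1$, the expression in (5) has the sign of $\bar y_v-\theta_v$ and magnitude at least $\gamma^2\lambda/(50W)=\beta/W$.

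Let $Y_v^{-i}\in\{Y_v-1,Y_v\}$ be the load of the other players. If $i$ is also good at $v$, a one-step deviation gains at most $\epsilon_0$. So whenever $|\mathbb E\Gamma_i(Y_v^{-i})|\ge\beta/(2W)$, player $i$ chooses the worse machine with probability at most $1/4$. At least $0.9M$ active players are good at both $z$ and $v$.

*Step 4: The load approaches the correct end.* Suppose $\bar y_v\ge\theta_v+0.1$. Then $\Gamma_i(k)\ge\beta/W$ for all $k<k_0+W$. If $\mathbb EY_v\le k_0+19W/20$, then (3) implies
$$\mathbb E\Gamma_i(Y_v^{-i})\ge\frac{\beta(1-\beta/4)-\beta/4}W\ge\frac\beta{2W}.$$
Step 3 now gives $\mathbb EY_v\ge0.675M>k_0+W$, a contradiction. Thus $\mathbb EY_v>k_0+19W/20$, and
$$1-\mathbb E\psi(Y_v)\le\frac{\mathbb E(k_0+W-Y_v)_+}W\le\frac1{20}+\frac{\sqrt{M/2}}W\le0.1 .$$

Suppose instead that $\bar y_v\le\theta_v-0.1$. Then $\Gamma_i(k)\le-\beta/W$ for all $k\ge k_0$. The event $Y_v^{-i}<k_0$ implies $Y_v\le k_0$. Hence, if $\mathbb EY_v\ge k_0+W/20$, then (3) gives $\mathbb E\Gamma_i(Y_v^{-i})\le-\beta/(2W)$. Counting good active players, other active players, and bystanders,
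$$\mathbb EY_v\le M/4+M/10+M/8<k_0,$$
again a contradiction. Thus $\mathbb EY_v<k_0+W/20$, and as before $\mathbb E\psi(Y_v)\le0.1$.

*Step 5: The gates hold.* Consider a NOR gate with output $v$. If both inputs are 0, then $\bar y_v\le0.1$, so $y_v\ge0.9$. If some input is 1, then $\bar y_v\ge0.45$, so $y_v\le0.1$.

Consider a PURIFY gate with input $u$. Both outputs are 0 when $y_u\le0.1$, and both are 1 when $y_u\ge0.9$. In general, either $y_u\ge0.4$ and the first output is 1, or $y_u\le0.6$ and the second output is 0. ∎

### 6.3 The Threshold

**Theorem 4.** *There is a universal $c>0$ with the following property. For every rational $\gamma\in(0,1)$ there is $n_0$ such that, for all $n\ge n_0$ and $1\le N\le n$, the following problems are PPAD-hard for $n$ players who each select one of two machines.*

*(i) Given a game with at most two types, each of size at least $N$, find a stationary $\pi$ with*
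$$\mathrm{Gap}(\pi)\le c\gamma^3\min\{N^{-1/2},n^{-1/3}\}.$$

*(ii) Given a game with identical players, find a stationary $\pi$ with $\mathrm{AvgGap}(\pi)\le c\gamma^3n^{-1/2}$.*

*The reductions run in time polynomial in $n$ and the size of the circuit.*

*Proof.* The game has polynomial size, and each $y_v$ can be computed from $\pi$ by convolution. Also, $\epsilon_0$ is at least a universal constant times $\gamma^3/\sqrt M$.

For (i), let $M_0=\max\{N,\lceil n^{2/3}\rceil\}$. Take $M=M_0$ if $M_0\le n/2$, and $M=n$ otherwise. Every nonempty type then has at least $N$ members, and $M_0\le M\le2M_0$. Condition (2) holds for large $n$. Since $M^{3/2}\ge n$,
$$n\epsilon_0\le\frac n{8\sqrt M}\le\frac M8 .$$
For small $c$, the requested accuracy is at most $\epsilon_0/4$. All players are then good at all states, and Lemma 7 applies.

For (ii), take $M=n$, and choose $c$ so that the requested accuracy is at most $\epsilon_0/80$. By Markov's inequality, at most $n/20$ players fail to be good at any one state. Lemma 7 applies again. ∎

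Theorems 1, 2, and 4 together answer our question.

**Corollary 1.** *Fix $m\ge2$ and a rational $\gamma\in(0,1)$. There are constants $C,c',n_0>0$ such that, for IMCGs with a common action set, $n\ge n_0$ players, and types of size at least $N$, the following holds with*
$$\epsilon^*(n,N):=\min\{N^{-1/2},\,n^{-1/3}\}.$$
*A stationary profile with gap at most $C\epsilon^*$ can be computed in polynomial time without reading the transition kernel. Computing one with gap at most $c'\epsilon^*$ is PPAD-hard even when the kernel is known.*

**Remark 2.** Hardness persists under Assumption 1. Let $\epsilon$ be the accuracy in Theorem 4(i), and mix the kernel of machine 1 with the uniform distribution at a rational weight $u\in[\epsilon/(8H^2),\epsilon/(4H^2)]$. Every value changes by at most $uH^2$, so gap $\epsilon/2$ in the new game implies gap at most $\epsilon$ in the old one. The new game has $\tau\le1+|\mathcal S|/u$. Selecting a random iterate converts expected NE regret into an approximate NE. Thus, for fixed $m$ and $\gamma$, no polynomial-time learner improves the order $n^{-1/3}$ in Theorem 3 unless PPAD has randomized polynomial-time algorithms.

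## 7 Conclusions

Large Markov congestion games admit efficiently computable approximate equilibria however strongly their transitions respond to a single player. For a fixed discount factor, a fixed number of resources, and a common action set, the optimal polynomial-time accuracy is of order $\min\{N^{-1/2},n^{-1/3}\}$. In the worst case, knowing the dynamics improves it by at most a constant factor.

The lower bounds concern the gap from every initial state. They do not establish the optimal dependence on $m$ or $1-\gamma$, and a factor $\sqrt{\log n}$ remains for the average gap. It is also open whether decentralized learners who observe only states and their own costs can attain the square-root bounds of Theorem 1.

## References

[1] S. R. Etesami. High-probability Nash regret for decentralized learning in Markov α-potential games: Episodic and fully online asynchronous algorithms with applications to Markov congestion games. arXiv:2609.14959.

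[2] Q. Cui, Z. Xiong, M. Fazel, and S. S. Du. Learning in congestion games with bandit feedback. NeurIPS, 2022.

[3] X. Guo, X. Li, C. Maheshwari, S. Sastry, and M. Wu. Markov α-potential games. arXiv:2305.12553.

[4] S. R. Etesami. Fully online decentralized learning in Markov α-potential games with high-probability Nash regret and last-iterate guarantees. arXiv:2612.40623.

[5] M. D'Andrea and B. Light. Equilibrium in multi-agent reinforcement learning. arXiv:2608.22840.

[6] P. W. Goldberg and S. Turchetta. Query complexity of approximate equilibria in anonymous games. WINE, 2015.

[7] Y. Cheng, I. Diakonikolas, and A. Stewart. Playing anonymous games using simple strategies. arXiv:1608.07336.

[8] R. Peretz, A. Schreiber, and E. Schulte-Geers. The Lipschitz constant of perturbed anonymous games. *International Journal of Game Theory*, 2022.

[9] D. Fudenberg, D. Levine, and W. Pesendorfer. When are nonanonymous players negligible? *Journal of Economic Theory*, 1998.

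[10] N. Al-Najjar and R. Smorodinsky. Large nonanonymous repeated games. *Games and Economic Behavior*, 2001.

[11] T. Sugaya and A. Wolitzky. Repeated games with many players. Manuscript, 2026.

[12] T. Sugaya and A. Wolitzky. Monitoring versus discounting in repeated games. *Econometrica*, 2023.

[13] C. Daskalakis, N. Golowich, and K. Zhang. The complexity of Markov equilibrium in stochastic games. arXiv:2204.03991.

[14] Y. Jin, V. Muthukumar, and A. Sidford. The complexity of infinite-horizon general-sum stochastic games. ITCS, 2023.

[15] G. Farina, A. Kontogiannis, I. Panageas, and V. Pollatos. The complexity of computing coarse correlated equilibria in Markov games with a single controller. arXiv:2607.10897.

[16] A. Deligkas, J. Fearnley, A. Hollender, and T. Melissourgos. Pure-Circuit: Strong inapproximability for PPAD. arXiv:2209.15149.

[17] R. W. Rosenthal. A class of games possessing pure-strategy Nash equilibria. *International Journal of Game Theory*, 1973.

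## Appendix A: Omitted Proofs for Section 3

### A.1 Proof of Lemma 1

Write $f=V_i^*$ and $\bar P=\bar P^\pi$, and fix a state $x$. Let $Q$ be the joint law of the loads and the next state $S'$ under $\pi$. Let $Q_b$ be that law when player $i$ plays $b$. The conditional law of $S'$ given the loads is the same in both cases, so $h(Q_b,Q)=h_i(b)$.

Put $Z=\gamma f(S')-\gamma\bar Pf(x)$ and $v(x)=\mathbb E_QZ^2$. Then $\mathbb E_QZ=0$ and $|Z|\le H$. By Cauchy–Schwarz and Young's inequality,
$$\begin{aligned}\mathbb E_{Q_b}Z&=\sum\big(\sqrt{Q_b}-\sqrt Q\big)^2Z+2\sum\big(\sqrt{Q_b}-\sqrt Q\big)\sqrt Q\,Z\\&\ge-Hh_i(b)-2\sqrt{h_i(b)v(x)}\ \ge\ -\kappa h_i(b)-\frac{v(x)}{\kappa-H}.\end{aligned}$$
The Bellman optimality equation therefore gives
$$f(x)=\min_b\big[\bar c_i(b)+\mathbb E_{Q_b}Z\big]+\gamma\bar Pf(x)\ge\langle p_i,\bar c_i\rangle-\rho_i(x)-\frac{v(x)}{\kappa-H}+\gamma\bar Pf(x).$$
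Subtract this from the Bellman equation for $V_i^\pi$. Since $(I-\gamma\bar P)^{-1}$ has nonnegative entries,
$$V_i^\pi-f\le(I-\gamma\bar P)^{-1}\Big(\rho_i+\frac v{\kappa-H}\Big).$$

It remains to bound the variance term. Optimality gives $f\le1+\gamma\bar Pf$, and both $f$ and $\gamma\bar Pf$ lie in $[0,H]$. Hence $f^2-(\gamma\bar Pf)^2\le2H$ pointwise, and
$$v=\gamma^2\bar P(f^2)-(\gamma\bar Pf)^2\le2H-(I-\gamma\bar P)(f^2).$$
Thus $(I-\gamma\bar P)^{-1}v\le2H^2$. ∎

### A.2 Proof of Lemma 2

(i) The actions are independent. By subadditivity of conditional entropy, $\sum_iI_i$ is at most the mutual information between the joint action and $Y$, which equals $\mathrm{Ent}(Y)$. The vector $Y$ takes at most $(n+1)^m$ values.

(ii) Let $X_b$ count how many of the $k$ players choose $b$, and let $X=(X_b)_b$. Given $X$, player $i$ chose $b$ with probability $X_b/k$, by exchangeability. Conditioning on that choice therefore multiplies the law of $X$ by $X_b/(kp_i(b))$. The resulting $\chi^2$-divergence is
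$$\frac{\mathrm{Var}(X_b)}{(kp_i(b))^2}\le\frac1{kp_i(b)} .$$
The load is a function of $X$ and the independent actions of the remaining players, so data processing bounds $K_i(b)$. Averaging over $b$ gives $I_i\le A/k$. The $k$ players have equal values of $I_i$, so (i) gives $I_i\le\Lambda/k$.

(iii) Generate each action of a player $j\ne i$ as follows. With probability $\zeta$ it is uniform, and otherwise it is drawn from the remaining part of $p_j$. Condition on the set $J$ of players who draw uniformly and on the actions of the players outside $J\cup\{i\}$.

Let $\tilde\nu$ be the conditional law of the loads when $i$ also plays uniformly, and let $\tilde\nu_a$ be the conditional law when $i$ plays $a$. The calculation in (ii) gives $h(\tilde\nu_a,\tilde\nu)\le A/(|J|+1)$ for every $a$. By the triangle inequality, $h(\tilde\nu_b,\tilde\nu_a)\le4A/(|J|+1)$. Averaging over the conditioning and over $a\sim p_i$, joint convexity yields
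$$h_i(b)\le4A\,\mathbb E\frac1{|J|+1}=4A\,\frac{1-(1-\zeta)^n}{n\zeta}\le\frac{4A}{n\zeta}.\qquad∎$$

## Appendix B: Omitted Proofs for Section 4

### B.1 Proof of Lemma 4

Let $\ell=nA/\zeta$ and $L=3(1+\kappa)\ell^2$, and take the step length $t_0=(1-\zeta)/\lceil8L/\xi\rceil$. Consider the profiles that are constant on types and whose coordinates exceed $\zeta/|\mathcal A_i|$ by nonnegative multiples of $t_0$. Start from any such profile.

Evaluate every $G_i(b)$ to within $\xi/8$. If $p_i(a)>\zeta/|\mathcal A_i|$ and the computed value of $G_i(a)-G_i(b)$ exceeds $3\xi/4$, move probability $t_0$ from $a$ to $b$ for all players of $i$'s type. When no move is available, (1) holds.

Parametrize a move by $t\in[0,t_0]$. The probability of any joint action is a product of $n$ factors, each at least $\zeta/A$ and with derivative at most 1 in absolute value. Consequently, every positive probability $\nu(y)$ or $\nu_{i,b}(y)$ has logarithmic derivative at most $\ell$ in absolute value, and $|\frac d{dt}\bar c_i(b)|\le\ell$. On the support of $\nu_{i,b}$ we also have $|\log(\nu_{i,b}/\nu)|\le n\log(A/\zeta)\le\ell$. Thus, for every action $b$,
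$$\Big|\frac d{dt}K_i(b)\Big|\le\ell^2+2\ell,\qquad\Big|\frac d{dt}G_i(b)\Big|\le L .$$

The true difference $G_i(a)-G_i(b)$ starts above $\xi/2$, so it remains above $\xi/2-2Lt_0\ge\xi/4$. By Lemma 3 and symmetry within the type, the move decreases $F$ by at least $t_0\xi/4$. Since $-\kappa\Lambda\le F\le n$, there are at most $4(n+\kappa\Lambda)/(t_0\xi)$ moves.

Expected costs are computed one resource at a time, by convolving Bernoulli distributions. The divergences $K_i(b)$ are computed by convolution on $\{0,\dots,n\}^m$, and are unnecessary when $\kappa=0$. ∎

## Appendix C: Omitted Proofs for Section 5

### C.1 Proof of Lemma 6

By Assumption 1, the state is visited infinitely often almost surely if the algorithm is left running, so all local iterates are defined. At the profile $p^k$, put
$$u_i^k=\bar c_i-\langle p_i^k,\bar c_i\rangle\mathbf 1,\qquad e_i^k=r_i^k-u_i^k,\qquad \Delta_i^k=p_i^{k+1}-p_i^k .$$
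Let $D_i^k$ be the sum of the two KL divergences between $p_i^k$ and $p_i^{k+1}$. Pinsker's inequality gives $\|\Delta_i^k\|_1^2\le D_i^k$. Define
$$\mathfrak E=\mathbb E\sum_{k<T}\sum_i\|e_i^k\|_2^2,\qquad\mathfrak D=\mathbb E\sum_{k<T}\sum_iD_i^k .$$

*Step 1: Optimality of the update.* For every $q\in\Delta_{i,\zeta}$,
$$\eta\langle r_i^k,p_i^{k+1}-q\rangle\le\big\langle\log(p_i^{k+1}/p_i^k),\,q-p_i^{k+1}\big\rangle .$$
The right side equals $-D_i^k$ when $q=p_i^k$. For general $q$, use Cauchy–Schwarz and $\log^2(x/y)\le(x-y)\log(x/y)/\min\{x,y\}$. We obtain
$$\eta\langle r_i^k,\Delta_i^k\rangle\le-D_i^k,\qquad\eta\langle r_i^k,p_i^{k+1}-q\rangle\le\sqrt{2AD_i^k/\zeta}.\tag{6}$$

*Step 2: Potential descent.* Change the players' mixed actions one at a time. The exact potential property, (6), and $\eta\le1/n$ give
$$\mathbb E_{p^{k+1}}\Phi-\mathbb E_{p^k}\Phi\le\sum_i\langle u_i^k,\Delta_i^k\rangle+\frac14\Big(\sum_i\|\Delta_i^k\|_1\Big)^2\le\sum_i\Big(-\frac{D_i^k}{2\eta}+\eta\|e_i^k\|_2^2\Big).$$
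Here we used $|\langle e_i^k,\Delta_i^k\rangle|\le D_i^k/(4\eta)+\eta\|e_i^k\|_2^2$. Summing over $k$ yields
$$\mathfrak D\le2n\eta+2\eta^2\mathfrak E.\tag{7}$$

*Step 3: Tracking.* The importance-weighted sample for action $b$ has conditional mean $u_i^k(b)\in[-1,1]$ and conditional variance at most $A/\zeta$. Clipping cannot increase the error. With $u_i^{-1}=u_i^0$ and $D_i^{-1}=0$, we also have
$$|u_i^k(b)-u_i^{k-1}(b)|^2\le n\sum_jD_j^{k-1},$$
because each of the two expected costs in $u_i^k(b)$ changes by at most $\frac12\sum_j\|\Delta_j^{k-1}\|_1$. The inequality $(1-\omega)^2(x+y)^2\le(1-\omega)x^2+y^2/\omega$ now gives
$$\mathbb E\,e_i^k(b)^2\le(1-\omega)\,\mathbb E\,e_i^{k-1}(b)^2+\frac n\omega\,\mathbb E\sum_jD_j^{k-1}+\frac{\omega^2A}\zeta .$$
Sum over $k,i,b$ and use $|e_i^{-1}(b)|\le1$ and $T\omega^2=1$. Together with (7) and the choice of $\eta$, this gives
$$\omega\mathfrak E\le\frac{2nA^2}\zeta+\frac{n^2A}\omega\mathfrak D\le\frac{2nA^2}\zeta+n^2\sqrt A+\frac\omega2\mathfrak E .$$
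Consequently,
$$\mathfrak E\le6n^2A^2\sqrt T/\zeta,\qquad\mathfrak D/\eta^2\le16n^2A^2\sqrt T/\zeta.\tag{8}$$

*Step 4: The residual.* For $q\in\Delta_{i,\zeta}$, write
$$\langle u_i^k,p_i^k-q\rangle=-\langle u_i^k,\Delta_i^k\rangle+\langle r_i^k,p_i^{k+1}-q\rangle-\langle e_i^k,p_i^{k+1}-q\rangle .$$
The first term is at most $\sqrt{D_i^k}$, and (6) bounds the second. Hence
$$R_i^k\le\frac2\eta\sqrt{2AD_i^k/\zeta}+\sqrt2\,\|e_i^k\|_2,\qquad (R_i^k)^2\le\frac{16AD_i^k}{\zeta\eta^2}+4\|e_i^k\|_2^2 .$$
Summing and applying (8) proves the lemma. ∎
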